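# Sample lower bounds for predicting many-body time evolution from finite-precision data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandyopadhyay, Molteni, Eisert, Dunjko and Jerbi showed that a quantum computer can PAC-learn the dynamics of an unknown $n$-qubit low-intersection Hamiltonian from expectation values recorded at random times in $[0,T]$. Their learner keeps only the earliest samples, and its sample bound grows as $T^6$. We determine the optimal exponent of $T$ when the labels have finite precision, the target error is a small constant, and $T$ is polynomially related to $n$. With $O(\log n)$-bit labels, $O(T\log n)$ samples suffice. Conversely, if one-way functions secure against quantum circuits exist, every efficient quantum learner needs $\Omega(T\log n/b)$ samples with $b$-bit labels, for $b$ up to a small power of $n$. For $T\le n^{1-\Omega(1)}$ this bound is unconditional. Under the same assumption, the optimal exponent for labels with unit Gaussian noise is $3$, and efficient learning from $b$-bit labels is impossible if sampling starts only at time $\omega(b+\log n)$. The main tool is a spin ring that dephases a qubit exponentially fast and has no recurrence at polynomial times.

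## I. Introduction

Predicting the dynamics of an unknown many-body system is a natural task for a quantum learner. Ref. [1] casts it as a supervised learning problem. Each example consists of a product state, a time $t\in[0,T]$, and one expectation value for each of the $M$ Hamiltonian terms. A quantum learner solves the problem to error $\varepsilon$, with failure probability $\delta$, from $O(M^5T^6\varepsilon^{-5}\log(M/\delta))$ examples. No efficient classical learner does so unless $\mathsf{BQP}\subseteq\mathsf{P/poly}$.

That quantum learner discards every example outside a short initial window. Its authors ask whether late-time examples could be used instead. They also ask for no-go theorems when the labels are richer than a single expectation value. Both lead to one question:

> *How much can an efficient learner gain from the examples taken at late times?*

We show that, in the worst case and at finite precision, it gains essentially nothing. Let $T$ be polynomially related to $n$. Call the existence of one-way functions secure against quantum circuits Assumption 1. Our contributions are the following.

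1. **A lower bound linear in $T$.** With $b$-bit labels, for $b$ up to a small power of $n$, efficient learners need $\Omega(T\log n/b)$ examples under Assumption 1. For $T\le n^{1-\Omega(1)}$ this holds for all learners, with no assumption. With unit Gaussian label noise, the conditional bound rises to $T^{3-\alpha}$ for every $\alpha>0$.
2. **A no-go theorem for late times.** Under Assumption 1, no efficient learner works from such $b$-bit labels on a polynomially long window starting at time $\omega(b+\log n)$. For each fixed $k$, the $b$-bit bounds survive the addition of all $k$-body marginals to the labels, on a family whose locality depends on $k$.
3. **Upper bounds with the same exponents of $T$**, as in the table.

| Coefficients and labels | Ref. [1] (exact labels) | Upper bound here | Efficient learners need (Assumption 1) |
|---|---|---|---|
| Finite set, $O(1)$ bits | $O(T\log n)$, for its hard family | $O(T\log n)$ | $\Omega(T\log n)$ |
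| Real, $O(\log n)$ bits | $O(M^5T^6\log n)$ | $O(T\log n)$ | $\Omega(T)$ |
| Real, unit Gaussian noise | not treated | $O(M^2T^3\log n)$ | $T^{3-\alpha}$ |

Here $\varepsilon=\delta=1/20$. In the first two rows, an unbounded learner needs only $O(n\log n)$ examples. The conditional gap between efficient and unbounded learners can therefore be any polynomial.

The difficulty is that these labels are designed to reveal the Hamiltonian, and at short times they always do. A hard instance must erase this information through its own unitary dynamics. It must do so within a constant time, using bounded local couplings, and the information must not return before time $T$. Meanwhile one observable must keep reporting the result of a secret computation. We achieve this by running the computation inside an error-detecting code whose checks are dephased by spin rings.

Two restrictions should be kept in mind. The lower bounds concern finite-precision labels, whereas Ref. [1] states its problem with exact ones, although its algorithm needs only $O(\log n)$ bits. The hard Hamiltonians are also engineered, so the bounds say nothing about generic systems.

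**Organization of this work.** Section II reviews related work, and Sections III and IV fix the setting. Sections V and VI present the upper and lower bounds, and Section VII lists open questions. Formal statements and full proofs are in the appendices.

## II. Related works

### A. Hamiltonian learning

Haah, Kothari and Tang [2] learn low-intersection Hamiltonians from short evolutions by inverting a convergent series. Chen, Li and Slote [3] prove lower bounds that grow with the number of terms. Shin, Lee and Oh [4] avoid short evolutions by interleaving control operations. Cedillo Vayson de Pradenne, Cotler and Huang [5] recover a random local Hamiltonian, up to scale, from long-time data, as its only approximately conserved local quantity.

**Relation to the present work.** Our upper bound applies the inversion idea of Ref. [2] to the sampled states themselves, rather than to their average. Our no-go theorem shows that no long-time method solves the worst-case problem of Ref. [1] efficiently at finite precision, under Assumption 1. This is consistent with Ref. [5], which needs a generic Hamiltonian and the expectation values of its terms.

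### B. Cryptographic hardness of learning

Pseudorandom functions are a classical obstacle to learning [6, 7]. Barthe et al. [8] use Ref. [9] to obtain such an obstacle for dynamics with scalar labels. Li, He and Yang [10] prove cryptographic hardness of estimating a parameter of a densely interacting Hamiltonian from a fixed measurement. They also use codes to bound control costs. Decatur, Goldreich and Ron [11] and Servedio [12] construct Boolean classes for which efficient learners need polynomially more examples than unbounded ones.

**Relation to the present work.** The idea of a key that only rare examples reveal comes from Refs. [11, 12]. There, the designer chooses what the examples contain. Here the probes, times and observables are prescribed, so the dynamics must make informative examples rare.

### C. Dephasing by spin baths

It is well known that pure dephasing is governed by a Loschmidt echo [13], and free-fermion baths are a standard example [14]. Related infinite-temperature correlations of the infinite XY chain are known exactly [15].

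**Relation to the present work.** We need a bound for a finite ring, pure product states, and all polynomial times. Appendix A proves one by a finite-difference argument in the style of van der Corput.

## III. Preliminaries

### A. Hamiltonians and probes

Let $H(\lambda)=\sum_{a=1}^M\lambda_aE_a$, where $\lambda\in[-1,1]^M$ is unknown and the $E_a$ are known, distinct, non-identity Pauli strings. The family is *low-intersection* if each $E_a$ has weight at most $\mathfrak K=O(1)$ and overlaps at most $\mathfrak d=O(1)$ other terms. For each $a$, fix a single-qubit Pauli $P_a$ anticommuting with $E_a$, and put $Q_a=2iP_aE_a$.

A *probe* is a product of independent, uniformly random single-qubit stabilizer states. For Pauli strings $P,P'$, a probe satisfies
$$\mathbb E\,\langle P\rangle\langle P'\rangle=3^{-\mathrm{wt}(P)}\delta_{P,P'}.\tag{1}$$

### B. Cryptography

**Assumption 1.** There are one-way functions secure against non-uniform polynomial-size quantum circuits.

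By Refs. [7, 16, 17], this gives a polynomial-time *pseudorandom function* $f:\{0,1\}^\nu\times\{0,1\}^\nu\to\{0,1\}$. That is, for a uniform key $\kappa$, polynomial-size quantum circuits making classical queries distinguish $f(\kappa,\cdot)$ from a random function with only negligible advantage.

## IV. Learning problem

**Definition 1 (Prediction task [1]).** An input is a pair $(\psi,t)$, with $t$ uniform in a window $\mathcal I\subseteq[0,T]$. By default $\mathcal I=[0,T]$. With probability $1/2$, the state $\psi$ is a probe. Otherwise it is a computational basis state from an arbitrary distribution. The concept is
$$c_\lambda(\psi,t)=\big(\langle\psi|e^{iH(\lambda)t}Q_ae^{-iH(\lambda)t}|\psi\rangle\big)_{a\in[M]}.$$
From $N$ independent labeled inputs, the learner must produce, with probability at least $1-\delta$, a hypothesis $h$ with $\mathbb E\|h-c_\lambda\|_\infty\le\varepsilon$. It is *efficient* if training and evaluation take quantum polynomial time.

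**Definition 2 (Labels).** Each exact label entry $y$ is reported independently, in one of two ways.

- *$b$-bit labels.* Let $\eta=2^{-b}$. The entry is the multiple of $\eta$ nearest to $y+e$, with $e$ uniform in $[-\eta/4,\eta/4]$.
- *Noisy labels.* The entry is $y$ plus a standard Gaussian.

Labels are *$k$-augmented* if they also contain the expectation of $2P$ for every Pauli string $P$ of weight at most $k$.

A $b$-bit entry has error below $\eta$. Our lower bounds therefore apply to every learner that tolerates arbitrary errors of that size.

## V. Quantum learnability

**Theorem 1 (Quantum learnability, informal).** For every low-intersection family, there is an efficient learner using $O(T\log(M/\delta))$ examples with $O(\log(MT/\varepsilon))$-bit labels. A constant number of bits suffices if the coefficients lie in a fixed finite set. With noisy labels, $O(M^2T^3\varepsilon^{-2}\log(M/\delta))$ examples suffice.

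*Proof sketch.* Keep $O(\log(M/\delta))$ probes whose times lie in a constant short window. Correlating their labels with $\langle P_a\rangle$ defines a known function of $\lambda$. This function differs from the identity by a contraction, so iteration inverts it. Sampling error affects only the contraction rate, which is why $N$ does not depend on $\varepsilon$ for accurate labels. See Theorem 4 in Appendix C. ∎

## VI. Quantum hardness

**Theorem 2 (Quantum hardness, informal).** Let $T$ be polynomially related to $n$, let $b$ be at most a small power of $n$, and let $\varepsilon=\delta=1/20$. Under Assumption 1, there are low-intersection families on which, for every choice of the $P_a$, efficient learners:

- need $\Omega(T\log n/b)$ examples with $k$-augmented $b$-bit labels;
- do not exist for these labels if $\mathcal I$ is polynomially long and starts at time $\omega(b+\log n)$;
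- need $T^{3-\alpha}$ examples with noisy labels, for any fixed $\alpha>0$.

The first bound is unconditional when $T\le n^{1-\Omega(1)}$.

*Proof sketch.* A clock Hamiltonian computes $f(\kappa,z)$ from a basis input $z$, with $\kappa$ stored in its coefficients. We add three ingredients.

First, all qubits of this machine except its output are encoded in a code of distance $k+1$. Every label observable then either sees nothing secret beyond the output, or anticommutes with a check of the code.

Second, each check is coupled to spin rings. An observable that anticommutes with the check is multiplied by an echo, which decays exponentially and does not recur. Only times of order $b$ remain informative, and this gives the factor $T/b$.

Third, each key bit is split into many shares, and each clock step is controlled by a conserved switch qubit. A random probe turns off a constant fraction of the switches, which isolates the shares from each other. The learner must then collect every share of a bit, and this gives the factor $\log n$.

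With fewer examples, the dataset can be simulated from values of $f(\kappa,\cdot)$ alone. A successful learner would then predict a pseudorandom function. For noisy labels, we also slow the clock until the secret coefficients have size about $1/T$, which costs the learner another factor of nearly $T^2$. See Theorem 3 in Appendix B. ∎

## VII. Discussion

At finite precision and under Assumption 1, the reliance of Ref. [1] on early times is necessary. Its exponent $6$ can be lowered to $1$ for accurate labels and to $3$ for noisy ones, and no further. Several questions remain.

**Exact labels.** Our echoes are exponentially small, but need not vanish. The proof does not cover learners that read arbitrarily many digits.

**Remaining factors.** For real coefficients, a factor $\log n$ separates the bounds for accurate labels. For noisy labels, we have not determined the dependence on $M$ and $\varepsilon$.

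**Geometry.** Our interaction graphs have bounded degree but are not lattices. It would be interesting to obtain the same bounds with nearest-neighbor interactions.

## Appendix A: A bath without recurrences

A *bath* is a ring of $L\ge8$ qubits, with $L$ even. With indices modulo $L$, define
$$g_j=Z_{j-1}X_j,\qquad B_\pm=\tfrac12\Big(\sum_{j=1}^{L-1}g_j\pm g_L\Big),\qquad D(\phi,t)=\langle\phi|e^{iB_+t}e^{-iB_-t}|\phi\rangle .$$

**Lemma 1 (Phases do not align).** For an integer $r\ge1$, any $1\le A\le(L/2\pi)^r$ and any $\theta$,
$$\frac1L\sum_{j=1}^L\sin^2\big(A\cos(2\pi j/L+\theta)\big)\ge\tfrac12\,16^{-r}.$$

*Proof.* Let $\varphi(j)=(A/\pi)\cos(2\pi j/L+\theta)$. Its $r$-th difference with step $\ell$ has the form
$$\Delta_\ell^r\varphi(j)=a_\ell\cos(2\pi j/L+\theta_\ell),\qquad a_\ell=(A/\pi)\big(2\sin(\pi\ell/L)\big)^r.$$
We have $a_1<1/2<a_{L/2}$ and $a_{\ell+1}\le2^ra_\ell$. Hence some $\ell$ satisfies $2^{-r-1}\le a_\ell\le1/2$. For this $\ell$,
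$$|\Delta_\ell^r\varphi(j)|=\operatorname{dist}(\Delta_\ell^r\varphi(j),\mathbb Z)\le\sum_{i=0}^r\binom ri\operatorname{dist}(\varphi(j+i\ell),\mathbb Z).$$
Take root mean squares over $j\in\mathbb Z_L$. The root mean square of $\operatorname{dist}(\varphi,\mathbb Z)$ is then at least $2^{-r}a_\ell/\sqrt2$. The claim follows from $|\sin\pi x|\ge2\operatorname{dist}(x,\mathbb Z)$. ∎

**Lemma 2 (Decay of the echo).** Let $2\le t\le\frac12(L/2\pi)^r$. For a probe $\phi$,
$$\mathbb E|D(\phi,t)|^2\le\exp\big(-16^{-r}\min(t,L)/150\big).$$
The same bound holds for $|D(\phi,t)|^2$ at every computational basis state.

*Proof.* **Reduction to Pauli weights.** Expand $W=e^{iB_+t}e^{-iB_-t}=\sum_{u\subseteq[L]}w_ug_u$, where $g_u$ is the ordered product of the $g_j$ with $j\in u$. The string $g_u$ flips exactly the qubits in $u$. So these strings are distinct, $g_u$ has weight at least $|u|$, and only $g_\emptyset$ is diagonal. By Eq. (1), both quantities in the lemma are at most
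$$\Gamma=\sum_u3^{-|u|}|w_u|^2.$$

**Passage to fermions.** Take Majorana operators $\gamma_1,\dots,\gamma_L$ on $L/2$ qubits. Send $g_j\mapsto i\gamma_j\gamma_{j+1}$ for $j<L$, and $g_L\mapsto\pm i\gamma_L\gamma_1$. These maps preserve squares and commutation relations, and the $g_u$ are linearly independent. They therefore define two representations $\pi_\pm$.

Up to a phase, $\pi_\pm(g_u)$ is the monomial $\gamma_{\partial u}$. Here $\partial u$ is the boundary of $u$ viewed as a set of bonds, so $|\partial u|\le2|u|$. Only $u$ and its complement have this boundary, and exactly one of them contains bond $L$. Their cross terms cancel on averaging over the sign. Writing $\pi_\pm(W)=\sum_vV^\pm_v\gamma_v$, we get
$$\Gamma\le\tfrac12\sum_\pm\sum_v3^{-|v|/2}|V_v^\pm|^2.$$

Conjugation by $\pi_\pm(W)$ rotates the Majoranas by some $\mathcal R\in SO(L)$, with angles $\theta_1,\dots,\theta_{L/2}$. In a rotated Majorana basis, $\pi_\pm(W)$ is a phase times
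$$\prod_i\big(\cos\tfrac{\theta_i}2+\sin\tfrac{\theta_i}2\,\gamma'_{2i-1}\gamma'_{2i}\big).$$
The change of basis preserves degree. Since $\|\mathcal R-I\|_F^2=8\sum_i\sin^2(\theta_i/2)$,
$$\sum_v3^{-|v|/2}|V_v^\pm|^2=\prod_i\big(1-\tfrac23\sin^2\tfrac{\theta_i}2\big)\le e^{-\|\mathcal R-I\|_F^2/12}.\tag{2}$$

**The single-particle estimate.** The two Hamiltonians act on Majoranas through the generators $K_\pm:\gamma_j\mapsto\gamma_{j+1}-\gamma_{j-1}$, with periodic and antiperiodic boundary conditions. In both representations, $\|\mathcal R-I\|_F=\|e^{tK_+}-e^{tK_-}\|_F$.

The eigenvectors of $K_\pm$ are the plane waves with $e^{ipL}=\pm1$, with eigenvalues $-2i\sin p$. For odd $m\in(0,L)$, the normalized waves of momenta $p$ and $p+\pi m/L$ have squared overlap
$$\big(L\sin(\pi m/2L)\big)^{-2}\ge4/(\pi m)^2.$$
Put $A_m=2t\sin(\pi m/2L)$. Taking matrix elements between the two eigenbases gives
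$$\|\mathcal R-I\|_F^2\ge\sum_{m\text{ odd},\ 0<m<L}\frac{16}{\pi^2m^2}\sum_{j=1}^L\sin^2\Big(A_m\cos\big(\tfrac{2\pi j}L+\tfrac{\pi m}{2L}\big)\Big).$$
Let $m_0$ be the least odd integer with $m_0\ge L/2t$. Then $m_0\le L/2t+2\le L/2$. For $m\ge m_0$ we have $1\le A_m\le2t$, so Lemma 1 applies. Moreover,
$$L\sum_{m\text{ odd},\ m_0\le m<L}m^{-2}\ge\frac L{4m_0}\ge\frac{\min(t,L)}{10}.$$
Thus $\|\mathcal R-I\|_F^2\ge0.08\cdot16^{-r}\min(t,L)$, and Eq. (2) completes the proof. ∎

To *attach* a bath to a Pauli string $S$ on other qubits, add $B(S)=\frac12(\sum_{j<L}g_j+S\otimes g_L)$ to the Hamiltonian.

**Lemma 3 (Dephasing).** Let $H=H'+B(S)$, where $H'$ commutes with $S$ and acts trivially on the bath. Let the Pauli string $O$ anticommute with $S$ and act trivially on the bath. For the initial state $\psi'\otimes\phi$,
$$|\langle O\rangle_t|\le|D(\phi,t)|.$$
Replacing $H'$ by another such $H''$ changes $\langle O\rangle_t$ by at most $2t\|H'-H''\|\,|D(\phi,t)|$.

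*Proof.* With $\Pi_\pm=(I\pm S)/2$, we have $e^{-iHt}=\sum_\pm\Pi_\pm e^{-iH't}\otimes e^{-iB_\pm t}$. Hence
$$\langle O\rangle_t=2\operatorname{Re}\big[D(\phi,t)\,\langle\psi'|\Pi_+e^{iH't}Oe^{-iH't}\Pi_-|\psi'\rangle\big].$$
Now use $2\|\Pi_+\psi'\|\|\Pi_-\psi'\|\le1$ and $\|e^{-iH't}-e^{-iH''t}\|\le t\|H'-H''\|$. ∎

## Appendix B: Quantum hardness

### 1. The hard family

Fix $\alpha\in(0,1)$, $k\ge2$ and a polynomial-time function $f:\{0,1\}^\nu\times\{0,1\}^\nu\to\{0,1\}$. Constants $c,C>0$ may depend on these choices. Put $\nu=\lceil n^{2\beta}\rceil$, with $\beta$ chosen below. Throughout, $n$ is large, $n^\alpha\le T\le n^{1/\alpha}$, and $1\le b\le n^\beta\le\sqrt\nu$.

**Circuit.** Each bit of the key $\kappa$ is the XOR of $\nu$ secret *shares* $s_\sigma$. The gates $U_1,\dots,U_J$ come in three stages.

1. Each share has a segment of $2\nu+1$ gates. It begins with $\nu$ identities. Its middle gate, with index $j_\sigma$, applies $X^{s_\sigma}$ to a fresh qubit. Then $\nu$ CNOTs copy the share along a chain of fresh qubits. Only the end of the chain is used later.
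2. Toffoli and CNOT gates compute $\kappa$, and then $f(\kappa,z)$ from an input register $z$. Each value is written to a fresh qubit, initialized to $0$ or $1$, and is read at most twice. The last of these gates, with index $J_0-2$, copies the result to a fresh qubit $o$.
3. Gate $J_0$ is a Hadamard on a fresh qubit "out", controlled by $o$. Gate $J_0-1$, and all gates from $J_0+1$ to $J=2J_0-1$, are identities.

Each gate is Hermitian, and each qubit meets at most three gates.

**Clock.** We use a sparse unary clock [18, 19], with qubits $0,\dots,J+1$ and legal states $|j\rangle=|1^{j+1}0^{J+1-j}\rangle$. Each step gets its own *switch* qubit:
$$G_j=|1\rangle\langle1|_{\text{switch }j}\otimes|1\rangle\langle1|_{j-1}\,X_j\,|0\rangle\langle0|_{j+1}\otimes U_j.$$
The *readout qubits* are out, $o$, and clock qubits $J_0-1,J_0,J_0+1$.

**Code.** Encode each work and clock qubit, except out, in its own block of the Shor code of distance $k+1$ [20]. Choose the logical $Z$ to be a string of $Z$'s. From now on $G_j$ denotes the encoded operator. The *checks* are the stabilizer generators of all blocks, together with $Z$ on each switch. The checks *of step $j$* are those on the blocks and switch of $G_j$.

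**Baths.** Attach $k$ baths of length $L=2\nu$ to each check. For a speed $0<\xi\le1$, one *module* has Hamiltonian
$$\xi\sum_{j=1}^JG_j+\sum_{\text{baths}}B(S).$$
Its terms $E_a$ are the Pauli strings that occur for some value of the shares, together with $Y_{\rm out}$, whose coefficient is zero.

The full system consists of $R$ modules with keys $\kappa_1,\dots,\kappa_R$, padded with idle qubits. Its parameters $\mathfrak K$ and $\mathfrak d$ depend only on $k$. For $\xi=1$, its coefficients lie in a fixed finite subset of $[-1,1]$.

There is a constant $C_1\ge2$ such that $\nu^{C_1}$ bounds $J+2$ and the numbers of qubits and terms in a module. Choose $\beta$ so that
$$\nu^{10C_1}\le n^{\alpha^2}.\tag{3}$$
Since $T$ is polynomial in $L$, Lemma 2 applies with a constant $r$. For probes and for basis states,
$$\mathbb E|D(\phi,t)|^2\le Ce^{-c\min(t,\nu)}\qquad(0\le t\le T).\tag{4}$$

### 2. What the labels can see

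Let $\mathcal A$ be the algebra generated by the checks and all operators on bath and idle qubits. A *logical Pauli* is a product of encoded Paulis and Paulis on the out qubits. The algebra $\mathcal A$ contains the bath terms, and it commutes with every logical Pauli and every $G_j$. Every term $E_a$ commutes with every check.

**Lemma 4 (Label observables).** Let $O$ be either $iP_aE_a$ or a Pauli string of weight at most $k$.

1. If $O$ anticommutes with a check, it acts trivially on one of that check's baths.
2. If $O$ commutes with all checks, it is an element of $\mathcal A$ times a logical Pauli on readout qubits.
3. If $O=iP_aE_a$ and $E_a$ comes from a step $j\ne J_0$, then $O$ anticommutes with a check of step $j$.

*Proof.* Suppose first that $O$ has weight at most $k$. If it anticommutes with a check, it touches a non-bath qubit, and hence at most $k-1$ baths. If it commutes with the checks of a block or switch, its restriction there is a product of checks up to a phase. For blocks, this is the distance property. This proves items 1 and 2 in this case.

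Now let $O=iP_aE_a$. It touches at most one bath, which gives item 1. If $P_a$ acts on a block or switch, it anticommutes with a check there. Otherwise it would be proportional to a product of checks, and would commute with $E_a$. Then $O$ anticommutes with the same check, which gives item 3.

For item 2, it follows that $P_a$ acts on a bath or on out. In the first case $O\in\mathcal A$. In the second, $E_a$ is $Y_{\rm out}$ or comes from step $J_0$, and $O$ has the stated form. ∎

### 3. Basis inputs

For $x=(i,z)$, define a computational basis state as follows. The switches of module $i$ are $1$, and all other switches are $0$. Module $i$ holds the input $z$, and the other modules hold $0^\nu$. All clocks and fresh qubits have their initial values, and bath and idle qubits are $0$. Each logical bit is represented by a fixed basis state of its block with the corresponding logical $Z$ eigenvalue. Put $F(x)=f(\kappa_i,z)$.

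**Lemma 5 (Basis inputs reveal only $F$).** On input $(x,t)$:

1. Every exact $k$-augmented label entry is within $Ce^{-c\nu}$ of a number determined by $(x,t,F(x))$.
2. The entry belonging to the term $Y_{\rm out}$ of module $i$ equals $y_{F(x)}(t)$, for two fixed functions $y_0,y_1$. If $\xi|\mathcal I|\ge5(J+2)^3$, then $\mathbb E_{t\in\mathcal I}|y_0(t)-y_1(t)|\ge0.8$.

*Proof.* Factor the Hilbert space into the logical qubits and a remainder on which $\mathcal A$ acts. The input is an eigenvector of every logical $Z$, so it is a product across this factorization. The switches are conserved, so it stays a product. The remainder evolves independently of the shares. Among the logical qubits only module $i$ moves, and its state is
$$\sum_{j=0}^Ja_j(t)\,|j\rangle\otimes U_j\cdots U_1|\text{initial work state}\rangle,\qquad a_j(t)=\langle j|e^{-i\xi H_{\rm path}t}|0\rangle,\tag{5}$$
where $H_{\rm path}$ is the adjacency matrix of the path $0,\dots,J$.

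Trace out all logical qubits except the readout qubits. Off-diagonal terms of Eq. (5) survive only between clock values in $\{J_0-2,\dots,J_0+1\}$. For these values, the traced work qubits are in one common basis state. In every term, the state of $o$ and out is determined by $j$ and $F(x)$. The reduced state thus depends only on $(x,t,F(x))$. By Lemma 4, item 1 holds exactly for observables that commute with all checks.

For any other observable and $t\ge\nu/12$, Lemmas 3 and 4 and Eq. (4) bound the entry by $Ce^{-c\nu}$. For $t\le\nu/12$, the part of Eq. (5) with $j>\nu$ has norm at most $\sum_{\ell>\nu}(2t)^\ell/\ell!\le2^{-\nu}$. The part with $j\le\nu$ involves only identity gates, so it is independent of the shares. This proves item 1.

The observable belonging to $Y_{\rm out}$ is $2X_{\rm out}$ or $-2Z_{\rm out}$, depending on $P_a$. Put $q(t)=\sum_{j\ge J_0}|a_j(t)|^2$. Then $\langle X_{\rm out}\rangle=F(x)q(t)$ and $\langle Z_{\rm out}\rangle=1-F(x)q(t)$. In both cases $|y_0-y_1|=2q$.

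Expand $q$ in the eigenbasis of $H_{\rm path}$. Each eigenvector is symmetric or antisymmetric under reflection, so the diagonal terms sum to $1/2$. The eigenvalues $2\cos(\pi\ell/(J+2))$ are separated by at least $4/(J+2)^2$. Each oscillating factor therefore has average at most $(J+2)^2/(2\xi|\mathcal I|)$ in modulus. By Cauchy–Schwarz, the moduli of their coefficients sum to at most $J+1$. Hence $\mathbb E_tq\ge0.4$. ∎

### 4. Probe inputs

In a probe, call a switch *off* if it is in state $|0\rangle$. A *cut* is a pair of consecutive switches that are both off.

For a share $\sigma$, let $\rho_\sigma$ be the least $\rho\le\nu/2$ such that both $[j_\sigma-\rho,j_\sigma-1]$ and $[j_\sigma+1,j_\sigma+\rho]$ contain a cut. If there is none, set $\rho_\sigma=\lfloor\nu/2\rfloor$ and call the probe *irregular*. A given $\rho$ fails with probability at most $2(35/36)^{\lfloor\rho/2\rfloor}$. So $\mathbb E\rho_\sigma=O(1)$, and irregular probes have negligible probability.

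A probe example *exposes* $\sigma$ if both of the following hold:

- switch $j_\sigma$ is not off;
- some bath attached to a check of a step $j$ with $|j-j_\sigma|\le\rho_\sigma$ has $|D(\phi,t)|\ge\eta/8$.

Exposure does not depend on the values of the shares.

**Lemma 6 (Probes reveal only exposed shares).** For a regular probe, the $k$-augmented $b$-bit label is determined by the input, the rounding noise and the exposed shares. Exact entries for observables that commute with all checks do not depend on any share.

For a random probe and fixed $t$, different shares are exposed independently, each with probability at most
$$p(t)=\min\{5/6,\ C4^be^{-c\min(t,\nu)}\}.$$

*Proof.* Steps whose switches are off can be deleted without changing the evolved state. Let $G^\sigma$ be the sum of the remaining steps between the two cuts nearest to $j_\sigma$, one on each side. These steps satisfy $|j-j_\sigma|\le\rho_\sigma-2$.

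In this part of a segment, steps overlap only if their indices differ by at most two. So $G^\sigma$ shares no qubit with any other remaining step, and it avoids the readout qubits. The Hamiltonian becomes $H_0+\xi\sum_\sigma G^\sigma$, with mutually commuting summands. Only $G^\sigma$ depends on $s_\sigma$.

Consequently, $\langle O\rangle_t$ is independent of $s_\sigma$ if switch $j_\sigma$ is off, or if $O$ commutes with $G^\sigma$ for both values of $s_\sigma$. With Lemma 4(2), this proves the second sentence of the lemma.

Suppose that $O$ fails to commute with $G^\sigma$ for some value of $s_\sigma$. We claim that $O$ anticommutes with a check of a step $j$ with $|j-j_\sigma|\le\rho_\sigma$. There are three cases.

- $O$ has weight at most $k$. If the claim failed, its restriction to the blocks and switches of $G^\sigma$ would be proportional to a product of checks. It would then commute with $G^\sigma$.
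- $O=iP_aE_a$, where $E_a$ is a bath term or $Y_{\rm out}$. Then $E_a$ commutes with $G^\sigma$, and the first case applies to $P_a$.
- $O=iP_aE_a$, where $E_a$ comes from step $j$. This step overlaps $G^\sigma$, so $|j-j_\sigma|\le\rho_\sigma$, and Lemma 4(3) applies.

If in addition $\sigma$ is unexposed and its switch is not off, Lemmas 3 and 4(1) give $|2\langle O\rangle_t|<\eta/4$ for all values of all shares. The entry is then reported as $0$. If there is no such $\sigma$, the exact entry is independent of all unexposed shares. This proves the first sentence.

For fixed $t$, exposure events of different shares depend on disjoint sets of probe qubits, so they are independent. Switch $j_\sigma$ is off with probability $1/6$. Finally, $O(\rho_\sigma)$ baths are relevant, and $\rho_\sigma$ is independent of the bath states. Markov's inequality, Eq. (4) and a union bound give $p(t)$. ∎

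### 5. Simulating the dataset

Draw all shares uniformly at random, and draw the basis inputs $x$ from a fixed distribution.

**Lemma 7 (Simulation).** Let $N$ be polynomial in $n$. Suppose that one of the following holds.

1. The labels are $k$-augmented and $b$-bit, $\xi=1$, and $N\,\mathbb E_{t\in\mathcal I}\,p(t)\le(\ln\nu)/600$.
2. The labels are noisy and not augmented, $R=1$, $\mathcal I=[0,T]$, $\xi=5(J+2)^3/T$, and $N\le T^{3-\alpha}$.

Then there is a random table $\omega$, independent of the keys, with the following property. The table lists $N$ inputs, one label for each probe, and two candidate labels for each basis input. Selecting the candidates according to $F(x)$ gives a dataset within total variation distance $0.01+o(1)$ of the real one, jointly with the keys.

*Proof.* Sample the inputs and the label noise. Label the probes using fresh uniform dummy shares. Form the candidates for each basis input from the numbers in Lemma 5(1), with noise and rounding applied.

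A shift of $Ce^{-c\nu}$ in an exact entry changes the law of the reported entry by $O(2^be^{-c\nu})$ in total variation. There are polynomially many entries, so replacing all basis labels costs $o(1)$. Irregular probes also cost $o(1)$. It remains to compare the real and dummy labels of regular probes.

*Case 1.* By Markov's inequality, the times $t_1,\dots,t_N$ satisfy $\sum_\ell p(t_\ell)\le(\ln\nu)/6$ with probability at least $0.99$. Condition on such times and on which examples are probes.

We have $1-p\ge e^{-3p}$ for $p\le5/6$. So each share escapes exposure in all examples with probability at least $\nu^{-1/2}$, independently of the other shares. Except with probability $R\nu e^{-\sqrt\nu}=o(1)$, every key bit has an unexposed share.

This event depends only on the inputs. On it, the exposed shares are uniform and independent of the keys. By Lemma 6, the real and dummy labels then have the same law, conditionally on the inputs and keys.

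*Case 2.* Changing the shares changes the Hamiltonian by at most $2\xi\nu^2$ in norm. By Lemmas 3, 4 and 6, each entry either stays fixed or moves by at most $8\xi\nu^2t|D(\phi,t)|$, for a bath determined by the entry.

Unit Gaussians with mean vectors $y$ and $y'$ have relative entropy $\|y-y'\|_2^2/2$. Eq. (4) gives $\mathbb E[t^2|D|^2]=O(1/T)$. By Eq. (3), the expected relative entropy over all regular probes is therefore
$$O(NM\xi^2\nu^4/T)=O(\nu^{7C_1+4}T^{-\alpha})=o(1).$$
Pinsker's inequality completes the proof. ∎

### 6. The lower bounds

**Theorem 3 (Quantum hardness, formal).** Fix $\alpha\in(0,1)$, $k\ge2$ and $\varepsilon=\delta=1/20$. For each item below, there are constants $\beta,c>0$ and a low-intersection family, with $\mathfrak K,\mathfrak d$ depending only on $k$, for which the item holds. It holds for all large $n$, every choice of the $P_a$, all $n^\alpha\le T\le n^{1/\alpha}$, and all $1\le b\le n^\beta$.

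In items (a)–(c), the labels are $k$-augmented and $b$-bit, and the coefficients lie in a fixed finite set.

- **(a)** Every learner, efficient or not, needs $N\ge c\min\{T\log n/b,\ n^{1-\alpha}\}$.
- **(b)** Under Assumption 1, every efficient learner needs $N\ge cT\log n/b$.
- **(c)** Under Assumption 1, no efficient learner exists for $\mathcal I=[\tau,T]$ if $T-\tau\ge n^\alpha$ and $\tau/(b+\log n)\to\infty$.
- **(d)** Under Assumption 1, every efficient learner given noisy, non-augmented labels needs $N\ge T^{3-\alpha}$.

*Proof.* For (a), let $f(\kappa,z)$ be the first bit of $\kappa$. Take $R=\lfloor n/\nu^{C_1}\rfloor\ge n^{1-\alpha}$, and let $x=(i,0^\nu)$ with $i$ uniform. For (b)–(d), let $f$ be pseudorandom, take $R=1$, and let $z$ be uniform. Set $\xi=1$, except in (d), where $\xi=5(J+2)^3/T$. By Eq. (3), in all cases $\xi\le1$ and Lemma 5(2) applies.

Suppose a learner violates the claim. We first check that Lemma 7 applies.

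- In (a) and (b), we have $\int_0^Tp(t)\,dt=O(b)$, because $p$ decays exponentially after time $O(b)$ and $T4^be^{-c\nu}=o(1)$. Condition 1 follows if the constant $c$ in the theorem is small enough.
- In (c), $p(t)=n^{-\omega(1)}$ throughout $\mathcal I$. Condition 1 then holds for every polynomial $N$.
- In (d), condition 2 holds by construction.

Now consider the following test. Train the learner and draw a fresh basis input $(x,t)$. Let $\hat y$ be the prediction for the entry in Lemma 5(2), clipped to the interval between $y_0(t)$ and $y_1(t)$. Accept with probability $|\hat y-y_{F(x)}(t)|/2\le1$.

On real data, a successful hypothesis has mean error at most $2\varepsilon$ on basis inputs. The test thus accepts with probability at most $\varepsilon+\delta=0.1$. On the simulated data of Lemma 7, it accepts with probability at most $0.11+o(1)$.

The simulated test uses the keys only through $N+1$ or fewer values of $F$. Suppose $F$ is a uniformly random function. The fresh $x$ is absent from the training set with probability at least $0.99$; in (a), take $c\le1/100$ for this. In that event, $F(x)$ is a uniform bit independent of $\hat y$ and $t$. The test therefore accepts with probability at least
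$$0.99\cdot\tfrac14\,\mathbb E_t|y_0(t)-y_1(t)|\ge0.198.$$

In (a), $F$ is a uniformly random function, so the two bounds contradict each other.

In (b)–(d), the test distinguishes $f(\kappa,\cdot)$ from a random function with advantage at least $0.08$. By averaging, fix $\omega$ and the fresh input so that this advantage is preserved. Hardwire them and the values $y_0(t),y_1(t)$, to the polynomially many digits that are needed. Stop the learner at its time bound. The result is a polynomial-size quantum circuit with classical queries that distinguishes $f$ from random, contradicting its security. ∎

## Appendix C: Quantum learnability

**Theorem 4 (Quantum learnability, formal).** Consider any low-intersection family, with $1\le T\le\mathrm{poly}(n)$ and $\varepsilon,\delta\in(0,1/2)$. Constants may depend on $\mathfrak d$.

- **(a)** If every label entry has error at most $c\varepsilon/(MT)$, there is an efficient learner with $N=O(T\log(M/\delta))$.
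- **(b)** If the coefficients lie in a known finite set with spacing at least $\Delta$, the same holds with label error at most $c\Delta$.
- **(c)** For noisy labels, there is an efficient learner with $N=O(M^2T^3\varepsilon^{-2}\log(M/\delta))$.
- **(d)** For label error at most $\varepsilon/8$ and any window $\mathcal I$, there is a computationally unbounded learner with $N=O(\varepsilon^{-2}[M\log(MT/\varepsilon)+\log(1/\delta)])$.

Item (b) is essentially the rounding observation of Ref. [1], stated for finite precision.

*Proof.* Since $\|Q_a\|=2$, Duhamel's formula gives
$$\|c_\lambda(\psi,t)-c_\mu(\psi,t)\|_\infty\le4MT\|\lambda-\mu\|_\infty.\tag{6}$$
For (a) and (c), it suffices to find $\lambda$ to accuracy $\varepsilon'=\varepsilon/(8MT)$. For (b), take $\varepsilon'=\Delta/3$ and round. Hamiltonian simulation and repeated measurement then evaluate the learned concept with mean error at most $\varepsilon/2$.

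**The empirical map.** Put $d=\mathfrak d+1$ and $t_0=1/(72d^2)$. Keep $m$ probe examples $(\psi_j,t_j)$ with $t_j\in[t_0/2,t_0]$. For $m\ge C\log(M/\delta)$, a Chernoff bound shows that $N=O(Tm)$ examples supply these, except with probability $\delta/3$. Define
$$\Phi_a(\mu)=\frac1m\sum_{j=1}^m\frac3{4t_j}\langle P_a\rangle_{\psi_j}\big(c_\mu(\psi_j,t_j)_a-\langle Q_a\rangle_{\psi_j}\big).$$
Let $v$ be the same expression with the observed labels in place of $c_\mu$.

**The linear part.** The part of $\Phi$ linear in $\mu$ has matrix
$$\mathsf A_{aa'}=\frac3{4m}\sum_j\langle P_a\rangle_{\psi_j}\langle i[E_{a'},Q_a]\rangle_{\psi_j}.$$
Since $i[Q_a,P_a]=4E_a$, Eq. (1) gives $\mathbb E\,\mathsf A=I$. Each row has at most $d$ entries that can be nonzero, and each entry averages variables bounded by $3$. By Hoeffding's inequality, $m=O(\log(M/\delta))$ ensures $\|\mathsf A-I\|_{\infty\to\infty}\le1/4$, except with probability $\delta/3$.

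**Higher orders.** We use the standard cluster count [2, 21]. In a nonzero nested commutator starting from $Q_a$, the $i$-th term must overlap $E_a$ or an earlier term. There are thus at most $r!\,d^r$ such commutators of order $r$, each of norm at most $2^{r+1}$.

Put $\chi=2dt_0=1/(36d)$. On $[-1,1]^M$, the degree-$r$ part of $\Phi_a$ is bounded by $3d\chi^{r-1}$. Its Lipschitz constant in $\|\cdot\|_\infty$ is at most $3dr\chi^{r-1}$. Summing over $r\ge2$ gives at most $9d\chi=1/4$. Hence $\mu\mapsto\mu-\Phi(\mu)$ is $\frac12$-Lipschitz on the cube.

**Iteration.** Truncating at degree $r_0=O(1+\log(1/\varepsilon'))$ gives a map $\tilde\Phi$ within $\varepsilon'/8$ of $\Phi$. Every Pauli string that appears is $Q_a$ times a product of terms from a connected set containing $a$, of size at most $r_0+1$. Bounded degree leaves $2^{O(r_0)}$ such strings. So $\tilde\Phi$ can be evaluated classically in polynomial time, by taking commutators in the Pauli basis.

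In (a) and (b), $\|v-\Phi(\lambda)\|_\infty\le\varepsilon'/8$ if $c$ is small enough. In (c), the entries of $v-\Phi(\lambda)$ are centered Gaussians given the inputs, with variance at most $9/(4t_0^2m)$. The same bound then holds for $m=O(\varepsilon'^{-2}\log(M/\delta))$, except with probability $\delta/3$.

Start from $\mu=0$, and repeatedly replace $\mu$ by $\mu-\tilde\Phi(\mu)+v$, clipped to the cube. Each step satisfies
$$\|\mu_{\rm new}-\lambda\|_\infty\le\tfrac12\|\mu-\lambda\|_\infty+\varepsilon'/4.$$
After $O(1+\log(1/\varepsilon'))$ steps the error is at most $\varepsilon'$. This proves (a)–(c).

**Unbounded learners.** Take a grid of spacing $\varepsilon/(32MT)$ in the cube. By Eq. (6), some grid point has error at most $\varepsilon/8$ on every input. With the stated $N$, Hoeffding's inequality puts the empirical error of every grid point within $\varepsilon/8$ of its mean, with probability at least $1-\delta$. Label errors change each empirical error by at most $\varepsilon/8$. The grid point that best fits the observed labels therefore has mean error at most $\varepsilon/2$. This proves (d). ∎
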